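# Tree embeddings for robust clustering with dilation independent of $n$ and $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust k-means++ seeding of Deshpande, Kacham and Pratap has a guarantee that holds cluster by cluster. Once $\delta n$ of the $n$ points are given up, every remaining cluster of a target clustering has a good center in a small sample. Searching the sample exhaustively takes time exponential in $k$. Tree embeddings avoid such searches, but lose a logarithmic factor.

We show that giving up the same fraction of points removes this factor. For every finite metric and $0<\delta<1$, we sample a hierarchical partition with the following property. Any fixed family of disjoint clusters can be replaced by disjoint clusters that are no larger and, in expectation, at least $1-\delta$ times as large. Each new cluster lies in a cell whose diameter is at most $D=\delta^{-1-o(1)}$ times the average distance within the original cluster. The new clusters need not be subsets of the old ones. We also show that $D=\Omega(1/\delta)$ is necessary, even on the line.

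For fixed $\delta$, we obtain a randomized polynomial time algorithm for robust clustering in which each of the $k$ clusters has its own capacity, monotone symmetric norm and cost budget, and any data point may be a center. It respects $k$ and the capacities, exceeds each budget by a factor $\delta^{-1-o(1)}$, and discards at most $\delta n$ extra points. The same factor holds for all cluster-aware norm objectives.

## 1 Introduction

In robust clustering we are given $n$ points and want $k$ tight clusters that together contain all but $\beta n$ of them. Deshpande, Kacham and Pratap [13] study the k-means objective. They sample $O(k/\delta)$ points that, with constant probability, contain the centers of a 5-approximate solution discarding $(\beta+\delta)n$ points.

Their proof shows more than their theorem states, because it never uses the optimality of the target clusters. For *any* $k$ disjoint clusters, the sample has a good center for each cluster separately, apart from clusters holding $\delta n$ points in total. Such a guarantee is useful whenever individual clusters matter: they may have different capacities or tolerances, or we may want to bound the worst of them. It is natural to ask for a cluster-by-cluster guarantee in time polynomial in $k$. The two general methods at hand both fall short.

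**Exhaustive search:** A list of candidates does not say which of them to combine, and [13] tries all subsets of size $k$. Polynomial time alternatives are designed for one objective at a time. Some loss of points is unavoidable. If the clusters have prescribed, unequal radii and all points must be covered, then no constant approximation exists unless P = NP [8].

**Distortion of tree embeddings:** A tree can be searched efficiently, and every metric embeds into a random tree with expected distortion $O(\log n)$ [14]. Deleting a small constant fraction of the points does not improve this bound. In a graph of large girth, every partition into pieces of small diameter cuts many edges, and these edges may be the clusters.

We get around the second obstacle by letting the tree cut clusters and then rebuilding them from other nearby points. The objectives above depend on the sizes and costs of the clusters, and not on which points they contain. Our tree is likely to cut a cluster only where the cells are much larger than that cluster. In such cells there is room to repack whole clusters with little waste.

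## 2 Our results

Our main result, Theorem 1, is a tree embedding for clusterings. Algorithm 1 sees only the metric and $\delta$. For each fixed clustering, its tree accommodates a copy that loses an expected $\delta$ fraction of each cluster, with dilation $\delta^{-1-o(1)}$. The dilation does not depend on $n$, $k$, the dimension or the aspect ratio. Theorem 5 shows that the exponent of $\delta$ is optimal.

Theorem 6 makes this algorithmic. It applies to any system of linear constraints on the number of clusters of each size and radius, provided that shrinking or removing clusters preserves feasibility. Corollaries 8 and 9 specialize it to individual capacities and budgets, and to $(f,g)$-clustering. In that problem a norm $f$ of the distances to the center gives the cost of a cluster, and a norm $g$ combines the costs. Table 1 compares these results with earlier ones.

| Result | Problem | Factor | Relaxation | Running time |
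|---|---|---|---|---|
| This paper | a capacity, norm and budget for each cluster; outliers | $\delta^{-1-o(1)}$ | $\delta n$ extra outliers | polynomial for fixed $\delta$ |
| This paper | $(f,g)$-clustering and min-sum; unequal capacities; outliers | $\delta^{-1-o(1)}$ | $\delta n$ extra outliers | polynomial for fixed $\delta$ |
| [13] | k-means with outliers | $5$ | $\delta n$ extra outliers | exponential in $k$ |
| [9] | unequal capacities, one radius | $O(\delta^{-1}\log n)$ | capacities times $1+\delta$ | quasi-polynomial |
| [8] | unequal radii, no capacities | $O(1)$ | $O(1)$ times as many centers | polynomial |
| [19] | $(f,g)$-clustering, no capacities | $O(k)$ | none | polynomial |
| [5] | min-sum with outliers | depends only on $\delta$ | $\delta$ fraction of inliers lost | polynomial |

*Table 1: Guarantees and the relaxations they need. Our algorithms are randomized and allow any data point as a center. All norms are monotone and symmetric.*

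Unlike the factor in [13], ours depends on $\delta$. We do not improve on known algorithms for plain robust k-means, which achieve a constant factor with no extra outliers [23, 20].

## 3 Related work

Two standard relaxations of tree embeddings have distortion independent of $n$. Embeddings with slack [1] have distortion $O(\log(1/\varepsilon))$ on all but an $\varepsilon$ fraction of the *pairs*. With $k$ equal clusters, only about a $1/k$ fraction of the pairs lie within clusters, so a factor $\log k$ remains. Ramsey-type embeddings [26] have distortion $O(1/\varepsilon)$ but guarantee only $n^{1-\varepsilon}$ surviving points.

In doubling metrics, random hierarchies rarely cut small balls, and badly cut points can be declared outliers [12]. Hierarchies that are good for one objective and all $k$ are given in [25]. Hierarchies that capture a target clustering under separation assumptions are given in [4]. Theorem 1 makes no assumption on the metric or on the clustering.

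An algorithm that opens $(1+\delta)k$ clusters yields one that discards $\delta n$ points, by dropping the smallest clusters. Such algorithms are known for particular objectives, including capacitated k-median [24] and minimum-load clustering [16]. For unequal radii with extra centers, see [8, 6]. Specialized algorithms can have better factors than ours. We know of no earlier factor independent of $n$ and $k$ for unequal capacities and unequal budgets together, or for general $(f,g)$-clustering, even with $\delta n$ discarded points.

Our construction uses densest-first selection as in [11], cutting at a random depth [21], the random ball carving of [7], and bottom-up contraction as in [3]. Rounding a flow one size class at a time comes from [22]. The algorithm on the tree uses the tree decomposition of [17] and a randomized form of linear grouping [15]. Its special case without capacities is essentially the firefighter problem on trees, which has an approximation scheme [2]. The main new ingredient is the dichotomy of Lemma 3, together with its use for repacking clusters.

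---

**Algorithm 1** Random tree

**Input:** a finite metric $(X,d)$ and $0<\delta<1$. The parameters $\Lambda,T,K$ are set in (1).

**Output:** a hierarchical partition of $X$.

Start at an integer $\ell$ for which $K^\ell$ is below the smallest positive distance. Let $\Pi_\ell$ group the coinciding points. While $\Pi_\ell\ne\{X\}$, do the following.

1. *Contract.* Let $Y$ contain one representative of each cell of $\Pi_\ell$, with weight $\mu$ equal to the size of the cell. Put $r=3K^\ell$ and $m(y)=\mu(B_Y(y,r))$.
2. *Blocks.* Scan $Y$ in order of decreasing $m$. Add a point to an initially empty set $N$ if it is farther than $2r$ from all points of $N$. For $z\in N$, let the block $V_z$ be the Voronoi cell of $z$ in $Y$, breaking ties arbitrarily.
3. *Pointers.* Let each $z\in N$ point to the earliest added $z^+\in N$ with $d(z,z^+)\le4r$. This gives a forest whose roots satisfy $z^+=z$. Pick a uniform residue modulo $T$, and delete the pointers leaving all points whose depth has this residue. Merge the blocks of each remaining tree into one part.
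4. *Balls.* Call $y$ *flat* if $\mu(B_Y(y,5Tr))\le\Lambda\, m(y)$. Let $F$ be a maximal set of flat points with pairwise distances greater than $2r$. Pick $R$ uniformly from $\{(T+1)r,\dots,2Tr\}$. Go through $f\in F$ in uniformly random order. The points of $B_Y(f,R)$ not taken by an earlier ball leave their parts and form a new part.
5. Form $\Pi_{\ell+1}$ by merging the cells whose representatives lie in the same part. Increase $\ell$ by one.

Return all cells of all the partitions.

---

## 4 Analysis of the random tree

**Notation:** The space $(X,d)$ has $n$ points, some of which may coincide. We write $B(x,\rho)$ and $B_Y(x,\rho)$ for closed balls in $X$ and $Y$. A *tree* is a family of subsets of $X$, called *cells*, any two of which are nested or disjoint. The *width* of a nonempty set $A$ is

$$w(A)=\frac1{|A|^2}\sum_{x,y\in A}d(x,y)\le\operatorname{diam}(A).$$

The cell of $\Pi_\ell$ containing $x$ is $\Pi_\ell(x)$. We extend $\Pi_\ell$ to all integers $\ell$ by repeating the first and last partitions. In this section,

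$$\varepsilon=\delta/3,\qquad \Lambda=8/\varepsilon^2,\qquad q=425(1+\ln\Lambda),\qquad K=25T, \tag{1}$$

where $T$ is the least integer for which $K\ge\max\{q^2,\exp\sqrt{\ln(2/\varepsilon)\ln q}\}$. In particular, $T\ge17$.

**Theorem 1.** *For every $0<\delta<1$ there is a number $D=D(\delta)$, with*

$$D(\delta)=\delta^{-1}\exp\Big(O\big(\sqrt{\log(1/\delta)\log\log(1/\delta)}\big)\Big)\quad\text{as }\delta\to0,$$

*such that the following holds for every finite metric. Fix any disjoint nonempty sets $A_1,\dots,A_k\subseteq X$. Jointly with the random tree of Algorithm 1, one can choose cells $v_1,\dots,v_k$ of the tree and disjoint sets $A'_j\subseteq v_j$ such that, for every $j$,*

1. *$v_j$ meets $A_j$ and $\operatorname{diam}(v_j)\le D\,w(A_j)$;*
2. *$|A'_j|\le|A_j|$ and $\mathsf E|A'_j|\ge(1-\delta)|A_j|$.*

*The algorithm runs in polynomial time.*

**Remark 1.** The cells $v_j$ may be equal or nested. As usual for probabilistic embeddings, one distribution serves every clustering, and the expectation is taken for each clustering separately.

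**Remark 2.** Exchanging points is essential. Take a cubic bipartite graph of girth $\Omega(\log n)$, and regard each of three disjoint perfect matchings as a clustering. An edge has width $1/2$. If $D+1$ is less than the girth, then cells of diameter at most $D/2$ induce forests. Together they contain fewer than $n$ of the $3n/2$ edges. If we required $A'_j\subseteq A_j$, one of the matchings would therefore lose at least $n/6$ points in expectation.

We first analyze one iteration. The balls keep neighborhoods together where mass grows slowly, and the pointers keep parts heavy elsewhere.

**Lemma 2.** *The parts formed in steps 2–4 have diameter at most $8Tr$. For each $y\in Y$, with probability at least $1-q/K$, both of the following hold.*

1. *The part of $y$ has weight at least $m(y)$.*
2. *If $y$ is flat, then its part contains $B_Y(y,r)$.*

*Proof.* The points of $N$ are more than $2r$ apart, and every point of $Y$ is within $2r$ of $N$. Hence $B_Y(z,r)\subseteq V_z\subseteq B_Y(z,2r)$. A tree remaining in step 3 has depth at most $T-1$, so its blocks lie within $4Tr$ of its top point. The balls of step 4 have radius at most $2Tr$. This proves the diameter bound.

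Let $y\in V_z$. The scan provides $z'\in N$ with $d(y,z')\le2r$ and $m(z')\ge m(y)$. Since $d(z,z')\le4r$, we have $m(z^+)\ge m(z')$. Therefore

$$\mu(V_{z^+})\ge m(y)\qquad\text{and}\qquad V_{z^+}\subseteq B_Y(y,8r). \tag{2}$$

With probability at least $1-1/T$, step 3 puts $y$ and $V_{z^+}$ in the same part.

Next let $f_1,\dots,f_h$ be the points of $F$ within $(2T+8)r$ of $y$, in order of increasing distance from $y$. Put $W=B_Y(y,(2T+9)r)$. The balls $B_Y(f_i,r)$ are disjoint subsets of $W$. Since $4T+17\le5T$, we also have $W\subseteq B_Y(f_i,5Tr)$. Flatness now gives $m(f_i)\ge\mu(W)/\Lambda$, and so $h\le\Lambda$. This holds whether or not $y$ is flat.

Call $f\in F$ *near* if $d(y,f)\le R+8r$. Call step 4 *bad* if near points exist and the first of them in the random order has $d(y,f)>R-8r$. For $f_i$ to cause this, $R$ must lie in a fixed half-open interval of length $16r$. Also, $f_i$ must precede $f_1,\dots,f_{i-1}$, which are then near as well. Thus

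$$\Pr(\text{bad})\le\sum_{i\le h}\frac{16}{T}\cdot\frac1i\le\frac{16(1+\ln\Lambda)}{T}.$$

With probability at least $1-17(1+\ln\Lambda)/T=1-q/K$, step 3 joins $y$ to $V_{z^+}$ and step 4 is not bad. Assume this happens.

If a near point exists, then the first one takes all of $B_Y(y,8r)$, and both claims hold. Otherwise $y$ is not flat, because every flat point is within $2r$ of $F$. In this case step 4 does not touch $B_Y(y,8r)$, and the first claim follows from (2). □

By induction, the cells of $\Pi_\ell$ have diameter at most $K^\ell$, since $8T\cdot3K^\ell+2K^\ell\le K^{\ell+1}$. An iteration with $K^\ell\ge\operatorname{diam}(X)$ produces a single part. So the number of iterations is logarithmic in the aspect ratio, and the running time is polynomial.

For $x\in X$ and $\rho>0$, say that $(x,\rho)$ *fails at level $L$* if

$$B(x,\rho)\not\subseteq\Pi_L(x)\qquad\text{and}\qquad|\Pi_L(x)|<\Lambda\,|B(x,\rho)|.$$

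Thus, barring failure, the cell of $x$ either contains the ball or is much larger than it. Define $\gamma$ by $q/K=K^{-\gamma}$, so that $\gamma=1-\ln q/\ln K\in[1/2,1)$.

**Lemma 3.** *The pair $(x,\rho)$ fails at level $L$ with probability at most $(K^2\rho/K^L)^\gamma$.*

*Proof.* Put $b_\ell=|B(x,K^\ell)|$. Condition on the partitions up to $\Pi_\ell$, and let $y$ represent $\Pi_\ell(x)$. Every point of $B(x,K^\ell)$ has its representative within $r=3K^\ell$ of $y$, so $m(y)\ge b_\ell$. Every cell represented in $B_Y(y,5Tr)$ lies within $(15T+2)K^\ell\le K^{\ell+1}$ of $x$, so $\mu(B_Y(y,5Tr))\le b_{\ell+1}$. In particular, $y$ is flat if $b_{\ell+1}\le\Lambda b_\ell$.

By Lemma 2, the following both hold with conditional probability at least $1-K^{-\gamma}$:

$$|\Pi_{\ell+1}(x)|\ge b_\ell,\qquad\quad b_{\ell+1}\le\Lambda b_\ell\ \Longrightarrow\ B(x,K^\ell)\subseteq\Pi_{\ell+1}(x). \tag{3}$$

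At levels outside the run of the algorithm, (3) holds trivially.

Let $a$ be the least integer with $K^a\ge\rho$. Call $\ell\ge a$ *useful* if $b_\ell\ge\Lambda|B(x,\rho)|$ or $b_{\ell+1}\le\Lambda b_\ell$. This does not depend on the random choices. If $\ell$ is not useful, then $b_{\ell+1}>\Lambda b_\ell\ge\Lambda|B(x,\rho)|$, and all later levels are useful. So at most one level $\ell\ge a$ is not useful.

Cells only grow with the level. Hence, if (3) holds at some useful $\ell<L$, then $(x,\rho)$ does not fail at level $L$. The failure probability is therefore at most $K^{-\gamma(L-a-1)}$, a bound that is trivial when $L\le a+1$. The lemma follows from $K^a<K\rho$. □

The next lemma moves every cut cluster into a single cell, while overloading each cell only slightly.

**Lemma 4.** *Let $G_1,\dots,G_k$ be disjoint nonempty sets with levels $L_1,\dots,L_k$. Suppose that, for each $j$, either $G_j$ lies in one cell of $\Pi_{L_j}$, or every cell of $\Pi_{L_j}$ that meets $G_j$ has at least $\Lambda|G_j|/2$ points. Then there are cells $v_j\in\Pi_{L_j}$ meeting $G_j$ such that every cell $u$ satisfies*

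$$\sum_{j:\,v_j\subseteq u}|G_j|\le(1+2\varepsilon)|u|.$$

*Proof.* For $v\in\Pi_{L_j}$, put $y_{jv}=|G_j\cap v|/|G_j|$. By disjointness, every cell $u$ satisfies

$$\sum_j\ \sum_{v\in\Pi_{L_j},\,v\subseteq u}|G_j|\,y_{jv}\le|u|. \tag{4}$$

If $G_j$ lies in one cell of $\Pi_{L_j}$, let $v_j$ be that cell. Divide the other indices into classes

$$J_i=\{j:(1+\varepsilon)^i\le|G_j|<(1+\varepsilon)^{i+1}\},$$

and put $t_i(u)=\sum_{j\in J_i}\sum_{v\subseteq u}y_{jv}$.

For each class, build a flow network. Every $j\in J_i$ supplies one unit and has arcs to the cells $v$ with $y_{jv}>0$. Every cell $u$ has an arc of capacity $\lceil t_i(u)\rceil$ to its parent, or to the sink if $u=X$. The values $y_{jv}$ give a feasible flow, so an integral one exists. It selects cells $v_j$ such that at most $\lceil t_i(u)\rceil$ indices $j\in J_i$ have $v_j\subseteq u$.

Class $i$ thus contributes nothing to the load of $u$ if $t_i(u)=0$. Otherwise it contributes at most $(1+\varepsilon)^{i+1}t_i(u)+(1+\varepsilon)^{i+1}$. By (4), the first terms and the uncut sets together contribute at most $(1+\varepsilon)|u|$.

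If $t_i(u)>0$, then $u$ contains a cell with at least $\Lambda(1+\varepsilon)^i/2$ points. So the second terms are bounded by a geometric series with sum at most

$$\frac{(1+\varepsilon)^2}{\varepsilon}\cdot\frac{2|u|}{\Lambda}\le\varepsilon|u|.\qquad\square$$

*Proof of Theorem 1.* Put $D=\lceil3K^3(2/\varepsilon)^{1/\gamma}\rceil$. Since $1/\gamma\le1+2\ln q/\ln K$, our choice of $K$ gives

$$\ln D\le\ln(2/\varepsilon)+O\big(\ln q+\sqrt{\ln(2/\varepsilon)\ln q}\big).$$

This is the stated bound, because $q=O(\log(1/\varepsilon))$.

Consider one cluster $A=A_j$ of width $w$. If $w=0$, then $A$ lies in a cell of the first partition. We use that level and put $G_j=A$.

Otherwise choose $L=L_j$ with $K^L\le Dw<K^{L+1}$, and choose $c\in A$ whose average distance to $A$ is at most $w$. At least half of $A$ lies in $B(c,2w)$. For $x\in A$, put $\rho_x=d(x,c)+2w$. These radii average at most $3w$. Each of the balls $B(x,\rho_x)$ and $B(c,\rho_x)$ contains $x$, $c$ and at least $|A|/2$ points.

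Let $G_j$ be the set of $x\in A$ for which neither $(x,\rho_x)$ nor $(c,\rho_x)$ fails at level $L$. By Lemma 3 and concavity,

$$\mathsf E|A\setminus G_j|\le2\sum_{x\in A}\Big(\frac{K^3\rho_x}{Dw}\Big)^\gamma\le2|A|\Big(\frac{3K^3}{D}\Big)^\gamma\le\varepsilon|A|. \tag{5}$$

Suppose that $x\in G_j$ and $\Pi_L(x)\ne\Pi_L(c)$. Then neither of these cells contains its ball, so both have at least $\Lambda|A|/2$ points. Hence either $G_j\subseteq\Pi_L(c)$, or all cells of $\Pi_L$ meeting $G_j$ are this large. Lemma 4 therefore applies to the nonempty sets $G_j$ and gives cells $v_j$. If $G_j$ is empty, take $v_j=\Pi_L(c)$. Property 1 holds.

It remains to distribute the points. Give index $j$ the demand $|G_j|/(1+2\varepsilon)$, to be met from $v_j$, and let each point supply one unit. A union of cells is a disjoint union of maximal ones, so Lemma 4 gives Hall's condition. Thus a fractional assignment meets all demands exactly.

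This assignment lies in the polytope of bipartite assignments that use each point at most once and give at most $|G_j|$ points to $j$. That polytope is integral, so the assignment is the mean of a random integral one. Let $A'_j$ be the set of points that $j$ receives. Then $|A'_j|\le|G_j|\le|A_j|$, and (5) gives

$$\mathsf E|A'_j|\ge\frac{1-\varepsilon}{1+2\varepsilon}|A_j|\ge(1-\delta)|A_j|.\qquad\square$$

No other construction has a better exponent, because the size of a cell cannot be close to a multiple of every cluster size.

**Theorem 5.** *Suppose that every finite subset of the line has a random tree satisfying the guarantee of Theorem 1 with parameters $D\ge1$ and $\delta$. Then $\lceil D\rceil\ge1/(384\delta)$.*

*Proof.* We may assume that $D$ is an integer. Put $S=32D$, $n=(2S)!$ and $X=\{1,\dots,n\}$. For $s$ uniform in $\{S+1,\dots,2S\}$, cluster $X$ into intervals of $s$ points.

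Fix a tree. Its maximal cells of diameter at most $2DS$, together with singletons for any remaining points, partition $X$ into sets $W$ with $|W|\le3DS$. This partition does not depend on $s$. Every $v_j$ lies in some $W$; say that $k_W$ of them do. Since $\sum_Wk_Ws=n$, the number of lost points is at least

$$\sum_W(|W|-k_Ws)_+=\frac12\sum_W\big||W|-k_Ws\big|\ge\frac12\sum_W\operatorname{dist}(|W|,s\mathbb Z).$$

We claim that $\mathsf E_s\operatorname{dist}(t,s\mathbb Z)\ge t/(192D)$ for $1\le t\le3DS$. If $t\le S/2$, the distance equals $t$.

If $t>S/2$, then $|t-is|\le S/32$ forces $(t-S/32)/(2S)\le i\le(t+S/32)/S$. The integers in this range are positive, at most $3D$, and within a factor $3$ of each other. So their reciprocals sum to at most $3$. Each $i$ accounts for at most $S/(16i)+1$ values of $s$, giving at most $3S/16+3D\le S/2$ values in total. The expected distance is therefore at least $S/64\ge t/(192D)$, which proves the claim.

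Every tree thus loses at least $n/(384D)$ points on average over $s$. Hence, for a random tree, some fixed $s$ has at least this expected loss. □

## 5 Clustering on the tree

**Notation:** Let $\mathcal R$ be a finite set of nonnegative radii. A *histogram* is a nonnegative vector $h$ indexed by the pairs $(s,r)\in\{1,\dots,n\}\times\mathcal R$. We think of $h(s,r)$ as the number of clusters of size $s$ and radius $r$.

A *specification* is a nonempty polytope $\mathcal P$ of histograms, given by explicit linear inequalities, possibly with auxiliary variables. We require it to be closed under two operations:

- removing some amount from an entry;
- moving some amount from $(s,r)$ to $(s',r')$, where $s'\le s$ and $r'\le r$.

For example, $\sum h(s,r)\le k$ bounds the number of clusters. An intersection of specifications is again a specification.

**Theorem 6.** *Let $0<\delta<1$ and $D=D(\delta/4)$. Given $(X,d)$ and a specification $\mathcal P$, a randomized algorithm outputs disjoint clusters $A'_j$ and radii $r'_j\in\mathcal R$ such that $\operatorname{diam}(A'_j)\le Dr'_j$ and the histogram of the pairs $(|A'_j|,r'_j)$ lies in $\mathcal P$.*

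*Suppose that some disjoint clusters $A_j$, with radii $r_j\ge w(A_j)$ in $\mathcal R$, have their histogram in $\mathcal P$ and cover at least $(1-\beta)n$ points. Then the output covers at least $(1-\beta-\delta)n$ points with probability at least $1/2$. The running time is $n^{\mathrm{poly}(1/\delta)}$ times a polynomial in the input length.*

The output is always feasible, so repeating the algorithm and keeping the largest coverage boosts the probability.

Sample the tree of Algorithm 1 with parameter $\delta/4$. Add cells to make it a binary tree whose leaves are the single points. The *label* of a cell $v$ is the least $r\in\mathcal R$ with $\operatorname{diam}(v)\le Dr$, if there is one. A *slot* $(v,s)$ consists of a labelled cell and a positive integer size. The *mass* of a multiset of slots is the sum of their sizes.

A multiset of slots is a *plan* if, for every cell $u$, the slots with $v\subseteq u$ have mass at most $|u|$. Equivalently, the slots can be filled with disjoint sets, where $(v,s)$ receives $s$ points of $v$. To see this, fill them from the smallest cell upward. A plan is *valid* if the histogram of its sizes and labels lies in $\mathcal P$. Shrinking or deleting slots preserves validity.

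**Lemma 7.** *Let $1/\varepsilon\ge2$ be an integer. In time $n^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length, one can sample a valid plan whose mass $M'$ satisfies $\mathsf E(M-M')\le13\varepsilon n$. Here $M$ is the largest mass of a valid plan.*

*Proof.* Let $\mathcal S$ be the set of integers $\lceil(1+\varepsilon)^i\rceil\le n$ with $i\ge0$, and let $\sigma=|\mathcal S|=O(1+\varepsilon^{-1}\log n)$. Put

$$\eta=\lfloor\varepsilon^6n/\sigma\rfloor,\qquad\theta=\eta/\varepsilon,\qquad\Theta=\theta/\varepsilon\le\varepsilon^4n/\sigma.$$

If $\eta=0$, then $n\le\mathrm{poly}(1/\varepsilon)$ and we try all plans. So assume $\eta\ge1$, which gives $2\le\theta\le n$.

*Splitting the tree.* The *rank* of a cell $v$ is $\lfloor|v|/\theta\rfloor$. Call an internal cell *critical* if its rank exceeds the ranks of both children. A cell of rank $0$ contains no critical cell. The rank of a cell is at least the sum of the ranks of its children. By induction, a cell of rank $a\ge1$ therefore contains at most $2a-1$ critical cells. So there are at most $2n/\theta$ critical cells. Removing them leaves at most $4n/\theta+1$ connected pieces, which we call *segments*.

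Let a segment have top cell $t$. If $t$ has rank $0$, put $b=\emptyset$. Otherwise descend from $t$ through children of equal rank until reaching a critical cell $b$. In both cases $|t\setminus b|<\theta$. The cells inside $t\setminus b$ have rank $0$, so the segment consists exactly of the cells contained in $t$ but not in $b$.

*Normalizing an optimal plan.* Fill an optimal valid plan with points. If the slots of a segment have mass more than $\Theta$, delete their points outside $b$ and move what remains of these slots to $b$. Labels do not increase, so the result is a valid plan. Each such segment loses fewer than $\theta=\varepsilon\Theta$ points, so the total loss is at most $\varepsilon n$.

Now divide the slots into *batches* of three kinds.

- The slots of each segment form one batch, which may be empty.
- A slot of size at least $\theta$ at a critical cell forms a *single* batch.
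- The other slots at each critical cell are grouped greedily into *bundles* of mass less than $2\theta$. All but at most one bundle at that cell have mass at least $\theta$.

There are at most $(4n/\theta+1)+n/\theta+2n/\theta\le8n/\theta$ batches. Each batch that is not single has mass at most $\Theta$. Shrink or delete slots so that the mass of each batch is rounded down to a multiple of $\eta$, and drop empty bundles. This loses at most $8\varepsilon n$.

The *outline* of the resulting plan lists the location, kind and mass of each batch. Writing masses in unary, in units of $\eta$, encodes an outline by a string of length $O(n/\eta)$ over a fixed alphabet. So there are $n^{O(\varepsilon^{-7})}$ outlines. We try every outline in which the batches inside each critical cell $u$ have mass at most $|u|$. We return the heaviest plan found.

*A linear program.* Fix an outline. A *configuration* of a batch is a multiset of slots at its location with exactly the prescribed mass. For a single batch, it must consist of one slot. For a segment, it must also satisfy the following condition at each cell $u$ of the segment: its mass inside $u$, plus the prescribed mass of all other batches inside $u$, is at most $|u|$.

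A batch lies wholly inside a cell $u$ or has no slot inside $u$, unless it belongs to the segment containing $u$. Hence any choice of one configuration per batch is a plan.

We look for a distribution over the configurations of each batch such that the expected total histogram lies in $\mathcal P$. This linear program is feasible for the outline of the normalized plan. It has polynomially many constraints besides nonnegativity.

Separation for its dual asks for a cheapest configuration of a batch, given a price for each pair $(s,r)$. This is solved by a knapsack dynamic program on the tree, whose state is a cell and the mass placed inside it. The ellipsoid method [18] therefore finds a solution of polynomial support, if one exists.

*Rounding.* Sample the configurations independently. Leave the single batches as they are, and round the size of every other slot down to $\mathcal S$. This loses mass at most $\varepsilon n$, and the expected histogram stays in $\mathcal P$. The rest of the proof modifies only slots outside single batches.

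For $s\in\mathcal S$, let $Z_s(r)$ be the mass of those slots that have size $s$ and label at least $r$. Put $z_s(r)=\mathsf EZ_s(r)$ and $m_s=z_s(\min\mathcal R)$, so that $\sum_sm_s\le n$. Each $Z_s(r)$ is a sum of independent variables in $[0,\Theta]$, so its variance is at most $\Theta m_s$. Define the excess

$$e_s=\max_{r\in\mathcal R}\,(Z_s(r)-z_s(r))_+ .$$

For $i=1,\dots,1/\varepsilon$, let $r_i$ be the least radius with $z_s(r_i)\le i\varepsilon m_s$, if there is one. Given $r$, take the least $i\ge1$ with $z_s(r)\le i\varepsilon m_s$. Then $r_i\le r$ and $z_s(r_i)\le z_s(r)+\varepsilon m_s$. It follows that

$$Z_s(r)-z_s(r)\le Z_s(r_i)-z_s(r_i)+\varepsilon m_s.$$

Thus $\mathsf Ee_s\le\varepsilon m_s+\varepsilon^{-1}\sqrt{\Theta m_s}$. By the Cauchy–Schwarz inequality,

$$\sum_s\mathsf Ee_s\le\varepsilon n+\varepsilon^{-1}\sqrt{\Theta\sigma n}\le2\varepsilon n.$$

For each $s$, delete the $\lceil e_s/s\rceil$ slots of size $s$ with the largest labels. These slots have size at most $\Theta$, so the expected deleted mass is at most $2\varepsilon n+\sigma\Theta\le3\varepsilon n$.

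Afterwards, for all $s$ and $r$, the slots of size $s$ and label at least $r$ have mass at most $z_s(r)$. So the final histogram can be obtained from the expected one by moving amounts to smaller radii and removing the surplus. It therefore lies in $\mathcal P$, and the plan is valid.

For the outline of the normalized plan, the expected total loss is at most $(1+8+1+3)\varepsilon n$. □

*Proof of Theorem 6.* Apply Theorem 1 to the clusters $A_j$. The nonempty sets it provides fill a plan. The slot for $j$ has size at most $|A_j|$ and label at most $r_j$, so this plan is valid. Its mass is at most $\sum_j|A_j|$, and falls short of that sum by at most $\delta n/4$ in expectation.

Run Lemma 7 with $\varepsilon=1/\lceil52/\delta\rceil$, and fill the returned plan with points. Then $\mathsf E\big(\sum_j|A_j|-M'\big)_+\le\delta n/2$. Markov's inequality completes the proof. □

## 6 Applications

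All norms below are monotone, symmetric and computable in polynomial time. Let $\operatorname{cost}_f(A,c)$ be the $f$-norm of the distances from the points of $A$ to $c$, padded with zeros. Let $f[s]$ be the norm of a vector with $s$ ones and zeros elsewhere.

Averaging the distance vector over permutations of $A$ does not increase its norm. Also, the average distance from $A$ to $c$ is at least $w(A)/2$. Hence

$$\operatorname{cost}_f(A,c)\ge\tfrac12f[|A|]\,w(A),\qquad\operatorname{cost}_f(A,c')\le f[|A|]\operatorname{diam}(A)\ \text{ for }c'\in A. \tag{6}$$

The first inequality allows $c$ to lie in any metric space containing $X$. So we may compete against arbitrary centers, such as Euclidean means, while centering each output cluster at one of its own points. Clusters may be empty. Below, $D=D(\delta/4)$, and both algorithms run in polynomial time for fixed $\delta$ and succeed with probability at least $1/2$.

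**Corollary 8.** *Suppose we are given capacities $U_j$, norms $f_j$ and budgets $L_j$ for $j=1,\dots,k$. Suppose some disjoint clusters with $|A_j|\le U_j$ and $\operatorname{cost}_{f_j}(A_j,c_j)\le L_j$ cover at least $(1-\beta)n$ points. Then we can find disjoint clusters with $|A'_j|\le U_j$ and $\operatorname{cost}_{f_j}(A'_j,c'_j)\le2DL_j$ that cover at least $(1-\beta-\delta)n$ points.*

*Proof.* Let $\mathcal R$ consist of all the numbers $2L_j/f_j[s]$. Say that $(s,r)$ *suits* $j$ if $s\le U_j$ and $f_j[s]\,r\le2L_j$. Let $\mathcal P$ consist of the histograms that can be fractionally assigned to suitable indices, with each index receiving at most one unit. This is a specification. By (6), the given clusters satisfy it with $r_j=2L_j/f_j[|A_j|]$.

The histogram returned by Theorem 6 is integral, so it has an integral assignment to the indices. Number the clusters accordingly and apply (6). □

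With $f_j=\ell_\infty$, this handles unequal radii and unequal capacities at once. With $f_j=\ell_2$, it bounds the k-means cost of each cluster separately, within a factor $\delta^{-2-o(1)}$ of that cluster's own budget.

**Remark 3.** As in [9], the case $\delta=0$ is hard for every finite factor. Take groups of equally many coinciding points and zero budgets, and let the capacities be the numbers in a 3-Partition instance. Covering all points solves that instance.

**Corollary 9.** *Suppose we are given capacities $U_1,\dots,U_k$, norms $f,g$ and an outlier fraction $\beta$. Let $\mathrm{OPT}$ be the least value of $g\big((\operatorname{cost}_f(A_j,c_j))_{j\le k}\big)$ over clusterings that respect the capacities and cover at least $(1-\beta)n$ points, and assume that one exists. Then we can find a clustering of value at most $20D\cdot\mathrm{OPT}$ that respects the capacities and covers at least $(1-\beta-\delta)n$ points. The same holds, with factor $4D$, for the min-sum objective $\sum_j\sum_{x,y\in A_j}d(x,y)$.*

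*Proof.* Every nonzero width lies between $d_{\min}/n^2$ and $\operatorname{diam}(X)$, where $d_{\min}$ is the smallest positive distance. Let $\mathcal R$ consist of $0$ and powers of two spanning this range. Give each optimal cluster a radius $r_j\in\mathcal R$ with $w(A_j)\le r_j\le2w(A_j)$. Let $a_1\ge\dots\ge a_k$ be the numbers $f[|A_j|]\,r_j$ in sorted order, with zeros for empty clusters. By (6), $g(a)\le4\,\mathrm{OPT}$.

We enumerate an approximation of $a$, in the manner of [10]. Obtain $\bar a_j$ by rounding $a_{2^{\lfloor\log_2j\rfloor}}$ up to the set $\{2^{-i}a_1:0\le i\le\lceil\log_2k\rceil\}$. Then

$$a_j\le\bar a_j\le2a_{\lceil j/2\rceil}+a_1/k,$$

so $g(\bar a)\le5g(a)$. There are at most $n|\mathcal R|$ choices for $a_1$. For each, there are $O(k^2)$ choices for $\bar a$, since it is determined by a monotone sequence of $\lfloor\log_2k\rfloor+1$ values from the set above.

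For each choice, intersect two assignment polytopes as in Corollary 8. In the first, $(s,r)$ suits $j$ if $s\le U_j$. In the second, it suits $j$ if $f[s]\,r\le\bar a_j$. For the correct choice, Theorem 6 gives the required coverage. Up to a permutation, its cost vector is at most $D\bar a$, so its value is at most $20D\cdot\mathrm{OPT}$. Return the best output that covers enough points.

The min-sum objective equals $\sum_j|A_j|^2w(A_j)$. Replace the second polytope by the constraint $\sum s^2r\,h(s,r)\le B$, and try $B=0$ and the powers of two in the relevant range. Some $B\le4\,\mathrm{OPT}$ admits the optimal clustering, and the output then has value at most $DB$. □

## 7 Conclusion and open questions

If clusters may exchange points and lose a $\delta$ fraction of them in expectation, then any metric can be replaced by a random tree at dilation $\delta^{-1-o(1)}$. This gives a cluster-by-cluster guarantee of the kind implicit in [13], in time polynomial in $k$ and under individual capacities and budgets.

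Theorem 5 limits trees, but not algorithms in general. Can the factor in Corollary 8 be made an absolute constant, in polynomial time for each fixed $\delta$? The running time of Theorem 6 is far from practical, and a bound of the form $C(\delta)\,n^{O(1)}$ would be a first improvement. It is also open whether $D=O(1/\delta)$ is attainable in Theorem 1, and whether one deterministic tree can serve all clusterings simultaneously while losing $\delta n$ points from each.
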